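\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}

\title{On the distance between centralized and distributed reconstruction in fusion frame systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion frame system offers two ways to recover a signal: centrally, with the canonical dual of the global frame, or in a distributed way, subspace by subspace. K\"ohldorfer and Balazs proved that the two agree if the subspaces form a fusion Riesz basis.

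In this paper we determine, for every fusion frame, the worst-case distance between the two reconstructions over all local frames with bounds $A<B$. Let $\alpha$ be the largest share of the fusion frame operator carried by a fusion Riesz basis inside the fusion frame. For $\alpha\ge 1/2$ the distance is exactly $(B-A)\sqrt{\alpha(1-\alpha)/(AB)}$, and the known theorem is the case $\alpha=1$. For $\alpha\le1/2$ it equals the Kantorovich bound if at most two subspaces are one-dimensional, and it is always at least $2\sqrt2/3$ times that bound. Both numbers are sharp. Using interlacing polynomials, we show that every fusion frame which beats the Kantorovich bound contains a fusion Riesz basis. We also prove that no local reconstruction rule has a smaller worst case.
\end{abstract}

\section{Introduction}

A frame for a Hilbert space encodes each vector by coefficients from which it can be recovered stably \cite{Chr}. A redundant frame has many reconstruction formulas, one for each dual frame. The canonical dual is the least sensitive to noise, but computing it involves all frame vectors at once.

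Fusion frame systems \cite{CK,CKL} describe frames whose vectors come in groups, each group being a local frame for a subspace. Besides \emph{centralized} reconstruction with the canonical dual, they allow \emph{distributed} reconstruction, where one first reconstructs in each subspace and then fuses the results. Casazza, Kutyniok and Li \cite{CKL} asked when the two agree and found special cases, among them orthonormal fusion bases. K\"ohldorfer and Balazs \cite[Theorem 4.9]{KB} proved that they agree for every fusion Riesz basis, whatever the local frames. To our knowledge this is the strongest answer so far; see \cite{HM,Survey} for the surrounding duality theory. It gives no information about redundant fusion frames.

In this paper we treat an arbitrary fusion frame $V$. We study the largest relative distance $\Delta_{A,B}(V)$ between the distributed and the canonical dual, over all local frames with bounds $A<B$. Let $\alpha$ be the supremum of all $a>0$ such that some subfamily $W$ of $V$ is a fusion Riesz basis with $S_W\ge aS_V$, and let $\alpha=0$ if there is no such subfamily. Our main result, Theorem \ref{main}, states that
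\[
\Delta_{A,B}(V)=\frac{B-A}{2\sqrt{AB}}\cdot
\begin{cases}
2\sqrt{\alpha(1-\alpha)}, & \alpha\ge 1/2,\\
1, & \alpha\le 1/2,
\end{cases}
\]
except possibly when $0<\alpha<1/2$ and at least three subspaces are one-dimensional. In that case the last factor lies between $2\sqrt2/3$ and $1$. It is then no longer a function of $\alpha$, but it is still given by an exact variational formula. The theorem contains \cite[Theorem 4.9]{KB} as the case $\alpha=1$, and it shows that fusion Riesz bases are the only fusion frames for which that theorem holds. We also show that distributed reconstruction is optimal among all local rules, and we obtain a spectral condition under which a frame contains a Riesz basis.

The comparison has a statistical counterpart in that of ordinary and generalized least squares. From this point of view, the universal bound $(B-A)/(2\sqrt{AB})$ is the operator Kantorovich inequality \cite{MO}, and the criterion for a single system in Proposition \ref{single} is a form of Kruskal's theorem \cite{Kru}. We claim neither as new. A minimax property of ordinary least squares, for absolute instead of relative loss, appears in \cite{Wie}. The averaging argument for almost commuting operators (see \cite{EChr}) would show that a small distance forces $\alpha$ to be near $1$. For the exact value we count eigenvalues instead, and for small $\alpha$ we use the interlacing families of Marcus, Spielman and Srivastava \cite{MSS}.

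\section{Preliminaries}

The Hilbert space $\Hh$ is complex, separable and nonzero, and index sets are countable. A scalar also stands for that multiple of the identity. We write $\ran(T)$, $\mathcal N(T)$ and $\spec T$ for the range, kernel and spectrum of an operator $T$, and $\re T=(T+T^*)/2$. We call $T$ \emph{bounded from below by $m$} if $\|Tx\|\ge m\|x\|$ for all $x$. Projections are orthogonal, and $\pi_W$ is the projection onto $W$. For a projection $Q$, the \emph{compression} $T_Q$ is the operator $QT|_{\ran(Q)}$ on $\ran(Q)$. The imaginary unit is $\ii$.

\subsection{Frame Theory}

A Bessel sequence $\phi=(\phi_n)$ has analysis operator $C_\phi f=(\langle f,\phi_n\rangle)$, synthesis operator $D_\phi=C_\phi^*$ and frame operator $S_\phi=D_\phi C_\phi$. It is a \emph{frame} with bounds $0<A\le B$ if $A\le S_\phi\le B$, and a \emph{Riesz basis} if $C_\phi$ is bijective. A frame $\psi$ is a \emph{dual} of $\phi$ if $D_\psi C_\phi=1$. The \emph{canonical dual} $\tilde\phi=(S_\phi^{-1}\phi_n)$ has frame operator $S_\phi^{-1}$; see \cite{Chr}.

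We compare duals by the closeness bound for frames used in \cite{Bal}.

\begin{definition}
The \emph{deviation} $\Delta(\psi)$ of a dual $\psi$ of $\phi$ is the least $\Delta\ge0$ such that
\[
\sum_n|\langle f,\psi_n-\tilde\phi_n\rangle|^2\le\Delta^2\sum_n|\langle f,\tilde\phi_n\rangle|^2\qquad(f\in\Hh).
\]
\end{definition}

\begin{lemma}\label{pyth}
The number $1+\Delta(\psi)^2$ is the least $k$ with $S_\psi\le kS_\phi^{-1}$. Moreover, $S_\psi=S_\phi^{-1}$ if and only if $\psi=\tilde\phi$.
\end{lemma}

\begin{proof}
The vector $C_\psi f-C_{\tilde\phi}f\in\mathcal N(D_\phi)$ is orthogonal to $C_{\tilde\phi}f\in\ran(C_\phi)$. Hence $\langle S_\psi f,f\rangle=\langle S_\phi^{-1}f,f\rangle+\|C_\psi f-C_{\tilde\phi}f\|^2$.
\end{proof}

If white noise is added to the coefficients, $S_\psi$ is the covariance of the reconstruction error. So $1+\Delta(\psi)^2$ is the largest factor by which using $\psi$ instead of $\tilde\phi$ increases the error variance in any direction.

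\subsection{Fusion Frame Theory}

Let $V=(V_i,v_i)_{i\in I}$ consist of nonzero closed subspaces of $\Hh$ and weights $v_i>0$, and let $\K=(\sum_{i\in I}\oplus V_i)_{\ell^2}$ be the Hilbert direct sum. The family $V$ is a \emph{fusion frame} if
\[
C_V:\Hh\to\K,\qquad C_Vf=(v_i\pi_{V_i}f)_{i\in I},
\]
is bounded and $S_V=D_VC_V=\sum_i v_i^2\pi_{V_i}$ is invertible, where $D_V=C_V^*$. It is a \emph{fusion Riesz basis} if and only if $C_V$ is bounded and bijective \cite{CK,KB}. For a fusion frame we put
\begin{equation}\label{UPR}
U=C_VS_V^{-1/2},\qquad P=UU^*,\qquad R=2P-1 .
\end{equation}
Then $U$ is an isometry and $P$ is the projection onto $\ran(C_V)$. For $\sigma\subseteq I$ let $V^\sigma=(V_i,v_i)_{i\in\sigma}$.

\begin{definition}
The \emph{Riesz share} $\alpha(V)\in[0,1]$ is the supremum of all $a>0$ for which some $V^\sigma$ is a fusion Riesz basis for $\Hh$ with $S_{V^\sigma}\ge aS_V$. If no $V^\sigma$ is a fusion Riesz basis for $\Hh$, we set $\alpha(V)=0$.
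\end{definition}

A \emph{fusion frame system} $(V_i,v_i,\varphi^{(i)})_{i\in I}$ is a fusion frame together with frames $\varphi^{(i)}=(\varphi_{ij})_{j\in J_i}$ for the $V_i$ that have common bounds $A$ and $B$. These bounds need not be optimal. Its \emph{global frame} is $v\varphi=(v_i\varphi_{ij})_{i,j}$. Put
\[
\Phi=\bigoplus_{i\in I}C_{\varphi^{(i)}},\qquad \Sigma=\Phi^*\Phi=\bigoplus_{i\in I}S_{\varphi^{(i)}},
\]
so that $A\le\Sigma\le B$. By \cite[Proposition 4.2]{KB},
\begin{equation}\label{global}
C_{v\varphi}=\Phi C_V,\qquad S_{v\varphi}=D_V\Sigma C_V=S_V^{1/2}U^*\Sigma US_V^{1/2}.
\end{equation}
Centralized and distributed reconstruction use, respectively,
\[
\psi^{\mathrm c}=(S_{v\varphi}^{-1}v_i\varphi_{ij})_{i,j}
\qquad\text{and}\qquad
\psi^{\mathrm d}=(S_V^{-1}S_{\varphi^{(i)}}^{-1}v_i\varphi_{ij})_{i,j}.
\]
The synthesis operator of $\psi^{\mathrm d}$ is $S_V^{-1}D_V\Sigma^{-1}\Phi^*$. Hence $\psi^{\mathrm d}$ is a dual of $v\varphi$, and
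\begin{equation}\label{distr}
S_{\psi^{\mathrm d}}=C_V^\dagger\Sigma^{-1}D_V^\dagger=S_V^{-1/2}U^*\Sigma^{-1}US_V^{-1/2},
\end{equation}
where $C_V^\dagger=S_V^{-1}D_V$ and $D_V^\dagger=C_VS_V^{-1}$ are the pseudo inverses.

\begin{definition}
For $0<A<B$, let $\Delta_{A,B}(V)$ be the supremum of $\Delta(\psi^{\mathrm d})$ over all choices of local frames with bounds $A$ and $B$. We write
\[
\kappa=\frac{B-A}{2\sqrt{AB}}.
\]
\end{definition}

\subsection{Expected characteristic polynomials}

We need the following part of the method of interlacing families.

\begin{theorem}[{\cite[Theorems 3.4, 4.1, 4.5 and Corollary 4.4]{MSS}}]\label{mss}
Let $w_1,\dots,w_m$ be independent random vectors in $\mathbb C^n$, each taking finitely many values, and let $W=\sum_k w_kw_k^*$. The polynomial $\mu(x)=\mathbb E\det(x-W)$ depends only on the matrices $\mathbb E\,w_kw_k^*$ and has only real roots. With positive probability, the largest eigenvalue of $W$ is at most the largest root of $\mu$.
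\end{theorem}

\section{Block diagonal compressions of reflections}\label{sec3}

In this section $\K$ is the Hilbert direct sum of arbitrary nonzero separable Hilbert spaces $V_i$, which we regard as subspaces of $\K$. The operator $R$ is any \emph{reflection} on $\K$, that is, $R=R^*$ and $R^2=1$. We call one-dimensional summands \emph{lines} and put $\Lambda=\{i\in I:\dim V_i=1\}$.

Let $\Q$ be the set of block diagonal projections $Q=\bigoplus_iQ_i$. Each of them is the strong limit of an increasing sequence of finite rank members of $\Q$. For $\sigma\subseteq I$, let $E_\sigma$ be the projection onto the summands indexed by $\sigma$. Put $Z_\sigma=2E_\sigma-1$ and abbreviate $T_{E_\sigma}$ to $T_\sigma$. Then $Z_\sigma$ commutes with every $Q\in\Q$, and
\begin{equation}\label{ReZR}
\re(Z_\sigma R)=R_\sigma\oplus(-R_{\sigma^c}).
\end{equation}
Our aim is to relate the numbers
\[
\rho=\sup_{Q\in\Q}\|(1-Q)RQ\|,\qquad \gamma=\sqrt{1-\rho^2},\qquad
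\beta=\sup_{\sigma\subseteq I}\,\min\spec\re(Z_\sigma R).
\]
For $x\in\ran(Q)$ we have $\|R_Qx\|^2+\|(1-Q)Rx\|^2=\|x\|^2$. Thus $\gamma$ is the largest number by which all $R_Q$ are bounded from below. In particular,
\begin{equation}\label{gap}
\spec R_Q\cap(-\gamma,\gamma)=\emptyset\qquad(Q\in\Q).
\end{equation}

Suppose that $\gamma>0$. Taking $Q$ of rank one gives $|\langle Rx,x\rangle|\ge\gamma$ on the unit sphere of each $V_i$. This sphere is connected, so $I$ is the disjoint union of
\[
I_+=\{i:R_{\{i\}}\ge\gamma\}\qquad\text{and}\qquad I_-=\{i:R_{\{i\}}\le-\gamma\}.
\]
We put $E_\pm=E_{I_\pm\setminus\Lambda}$, so that $E_++E_-+E_\Lambda=1$. The first lemma says that a summand of dimension at least two contributes the same sign to every compression.

\begin{lemma}\label{inertia}
Let $\gamma>0$. For $Q\in\Q$ of finite rank, let $p(Q)$ be the number of positive eigenvalues of $R_Q$, with multiplicity. Then
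\[
p(Q)=\rank(QE_+)+p(QE_\Lambda).
\]
\end{lemma}

\begin{proof}
By \eqref{gap}, $p$ is constant along norm continuous paths of finite rank projections in $\Q$. The projections of a given finite rank in $V_i$ form a path connected set. Hence $p(Q)=p(k)$ depends only on the rank vector $k=(\rank Q_i)_{i\in I}$. Let $\delta_i$ be the $i$-th unit vector. For $k_i<\dim V_i$ put $\partial_ip(k)=p(k+\delta_i)-p(k)$. By Cauchy interlacing, $\partial_ip(k)\in\{0,1\}$.

We first show that $p$ is affine in each variable separately. Suppose that $k_i+2\le\dim V_i$. Choose $Q$ with rank vector $k$ and a two-dimensional subspace $W\subseteq V_i$ orthogonal to $\ran(Q_i)$. Let $M$ be the Schur complement of $R_Q$ in $R_{Q+\pi_W}$, an operator on $W$. For a unit vector $x\in W$, the number $\langle Mx,x\rangle$ is the Schur complement of $R_Q$ in the invertible operator $R_{Q+xx^*}$, so it is nonzero. Thus $M$ is definite. Since inertia is additive under Schur complementation, $p(k+2\delta_i)-p(k)\in\{0,2\}$. This means that $\partial_ip(k+\delta_i)=\partial_ip(k)$.

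Now let $i\notin\Lambda$ and $j\ne i$. The function $\partial_jp$ is affine in $k_i$ and takes values in $\{0,1\}$, while $k_i$ ranges over at least three integers. So $\partial_jp$ does not depend on $k_i$, and $\partial_j\partial_ip=\partial_i\partial_jp=0$. Therefore $\partial_ip$ depends on none of the variables. Its value at $k=0$ is $1$ for $i\in I_+$ and $0$ for $i\in I_-$, which proves the formula.
\end{proof}

Under either of two additional assumptions, the signs of the diagonal blocks persist on all of $I_+$ and $I_-$.

\begin{proposition}\label{dominant}
Assume that $\gamma>1/3$, or that $\gamma>0$ and $|\Lambda|\le2$. Then $\re(Z_{I_+}R)\ge\gamma$.
\end{proposition}

\begin{proof}
Put $\sigma=I_+$. By \eqref{ReZR} it suffices to prove $R_\sigma\ge\gamma$, since the same statement for $-R$ gives $R_{\sigma^c}\le-\gamma$.

Let $\gamma>1/3$, and let $N$ be the projection $(1-R)/2$. For $\tau\subseteq I$ and $b\le1$, the inequality $R_\tau\ge b$ is equivalent to $\|NE_\tau N\|\le(1-b)/2$, because $\|NE_\tau N\|=\|E_\tau NE_\tau\|$. If $\tau$ and $\tau'$ are disjoint and $R_\tau,R_{\tau'}\ge\gamma$, the triangle inequality therefore gives
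\[
R_{\tau\cup\tau'}\ge2\gamma-1>-\gamma .
\]
By \eqref{gap}, this improves to $R_{\tau\cup\tau'}\ge\gamma$. Induction gives $R_\tau\ge\gamma$ for all finite $\tau\subseteq\sigma$, and hence $R_\sigma\ge\gamma$.

Now let $\gamma>0$ and $|\Lambda|\le2$. Lemma \ref{inertia}, \eqref{gap} and approximation by finite rank projections show that
\begin{equation}\label{oneline}
\pm R_\tau\ge\gamma\quad\text{whenever }\tau\subseteq I_\pm\text{ and }|\tau\cap\Lambda|\le1 .
\end{equation}
It remains to treat the case where $\Lambda$ has two elements, both in $\sigma$. Fix $l\in\Lambda$ and put $\tau=\sigma\setminus\{l\}$. By \eqref{oneline}, $R_\tau\ge\gamma$ and $R_{\sigma^c}\le-\gamma$.

Suppose that $R_\sigma\ge\gamma$ fails. By \eqref{gap}, the negative spectral subspace of $R_\sigma$ is then nonzero. Since $R^2=1$, the operator $T=E_{\sigma^c}R|_{\ran(E_\sigma)}$ satisfies $TR_\sigma=-R_{\sigma^c}T$. As $-R_{\sigma^c}\ge\gamma$, the functional calculus shows that $T$ vanishes on that subspace. So the subspace is invariant under $R$, and $R=-1$ on it. We obtain $0\ne x\in\ran(E_\sigma)$ with $Rx=-x$.

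The positive spectral subspace of $R_{\tau^c}$ is nonzero because $l\in\tau^c\cap I_+$. Using $R_\tau\ge\gamma$, the same argument yields $0\ne y\in\ran(E_{\tau^c})$ with $Ry=y$. Now $x\perp y$, and $\sigma\cap\tau^c=\{l\}$ indexes a line. So one of $x$ and $y$ has vanishing $l$-th component. For $x$ this contradicts $R_\tau\ge\gamma$, and for $y$ it contradicts $R_{\sigma^c}\le-\gamma$.
\end{proof}

When there are many lines, the diagonal blocks no longer tell us which $\sigma$ to choose. We find $\sigma$ in two steps. First we give the lines imaginary signs, and show that every such choice works. Then we replace the imaginary signs by real ones. The first step rests on the following estimate.

\begin{lemma}\label{shift}
Let $s\in(-\gamma,\gamma)$, $t\ge0$ and $X=R-s+t(E_+-E_-)$. Then $X_Q$ is bounded from below by $\gamma-|s|$ for every $Q\in\Q$.
\end{lemma}

\begin{proof}
By taking strong limits, we may assume that $Q$ has finite rank. By Lemma \ref{inertia}, the positive spectral subspace of $R_{Q(1-E_-)}$ has dimension $p(Q)$. Its unit vectors satisfy $\langle Xx,x\rangle\ge\gamma-|s|$. Likewise, the negative spectral subspace of $R_{Q(1-E_+)}$ has dimension $\rank Q-p(Q)$, and its unit vectors satisfy $\langle Xx,x\rangle\le-(\gamma-|s|)$. The two dimensions add up to $\rank Q$. By the min-max principle, every eigenvalue of $X_Q$ has modulus at least $\gamma-|s|$.
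\end{proof}

For $\varepsilon\in\{-1,1\}^\Lambda$ we write $F_\varepsilon=\sum_{l\in\Lambda}\varepsilon_lE_{\{l\}}$.

\begin{lemma}\label{imaginary}
Let $\gamma>0$, $\varepsilon\in\{-1,1\}^\Lambda$ and $Z=E_+-E_-+\ii F_\varepsilon$. Then $\re(ZR)\ge-\rho$.
\end{lemma}

\begin{proof}
The operator $ZR$ is unitary. If the claim fails, it has an approximate eigenvalue $\lambda=c+\ii s$ with $|\lambda|=1$ and $c<-\rho$. Then $c<0$ and $|s|<\gamma$. Choose unit vectors $x_n$ with $Rx_n=\lambda Z^*x_n+o(1)$. Applying $R$ gives $RZ^*x_n=\bar\lambda x_n+o(1)$. So the vectors $u_n=(Z^*-\ii)x_n$ satisfy
\[
Ru_n=(\bar\lambda-\ii\lambda Z^*)x_n+o(1).
\]
Let $\tau=\{l\in\Lambda:\varepsilon_l=-1\}$ and $Q=1-E_\tau$. Since $Z^*=\ii$ exactly on $\ran(E_\tau)$, we have $u_n\in\ran(Q)$ and $\|u_n\|\ge\|Qx_n\|$. Checking the four possible eigenvalues $1,-1,-\ii,\ii$ of $Z^*$ gives the identity
\[
\bar\lambda-\ii\lambda Z^*=\big(s+c(E_+-E_-)\big)(Z^*-\ii)+2cE_\tau .
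\]
Indeed, both sides then equal $(c+s)(1-\ii)$, $(c-s)(1+\ii)$, $-2\ii s$ and $2c$, respectively. Consequently,
\begin{equation}\label{approx}
\big(R-s+|c|(E_+-E_-)\big)u_n=2cE_\tau x_n+o(1).
\end{equation}
Applying $Q$ and Lemma \ref{shift} shows that $u_n\to0$. Hence $Qx_n\to0$, and \eqref{approx} gives $E_\tau x_n\to0$. This contradicts $\|x_n\|=1$.
\end{proof}

For the second step we use that real and imaginary random signs lead to the same expected characteristic polynomial. Invariance properties of this kind are central in \cite{MSS,HPS}, and interlacing families were applied to complementary principal submatrices in \cite{LR}.

\begin{lemma}\label{signs}
Let $M$ be a bounded self-adjoint operator on $\K$, and let $|\omega|=1$. If $M+\re(\omega F_\varepsilon R)\ge0$ for every $\varepsilon\in\{-1,1\}^\Lambda$, then $M+\re(F_\varepsilon R)\ge0$ for some $\varepsilon$.
\end{lemma}

\begin{proof}
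Fix a nonzero $Q\in\Q$ of finite rank. Every line is contained in $\ran(Q)$ or orthogonal to it. Let $e_1,\dots,e_m$ be unit vectors spanning the lines in $\ran(Q)$, and put $r_k=R_Qe_k$. For $|z_k|=1$, the vector $w_k=z_ke_k-r_k$ satisfies
\[
w_kw_k^*=e_ke_k^*+r_kr_k^*-2\re(z_ke_ke_k^*R_Q).
\]
Choose $t$ so large that $N=t-2M_Q-\sum_k(e_ke_k^*+r_kr_k^*)\ge0$. Then
\[
W:=N+\sum_kw_kw_k^*=t-2\Big(M_Q+\re\sum_kz_ke_ke_k^*R_Q\Big).
\]
We write $N$ as a sum of deterministic positive rank one operators, so that Theorem \ref{mss} applies to $W$.

Let the $\varepsilon_k$ be independent uniform signs. Both for $z_k=\omega\varepsilon_k$ and for $z_k=\varepsilon_k$ we have $\mathbb E\,w_kw_k^*=e_ke_k^*+r_kr_k^*$. So both choices give the same polynomial $\mu$. For the first choice, the hypothesis gives $W\le t$ for every outcome. Hence $\mu(x)>0$ for $x>t$, and the largest root of $\mu$ is at most $t$. By Theorem \ref{mss}, some outcome of the second choice satisfies $W\le t$.

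Thus the set of all $\varepsilon$ with $(M+\re(F_\varepsilon R))_Q\ge0$ is nonempty. It is closed in the compact space $\{-1,1\}^\Lambda$, since the condition involves finitely many coordinates. These sets decrease along a sequence of finite rank projections in $\Q$ increasing to $1$. Any $\varepsilon$ in their intersection has the required property.
\end{proof}

We can now state the relation between $\rho$ and $\beta$.

\begin{theorem}\label{reflection}
For every reflection $R$ on $\K$ the following hold.
\begin{itemize}
\item[(a)] If $\beta\ge0$, then $\rho=\sqrt{1-\beta^2}$.
\item[(b)] If $\beta\le0$ and $|\Lambda|\le2$, then $\rho=1$.
\item[(c)] If $\beta\le0$, then $\rho\ge\max\{2\sqrt2/3,\,-\beta\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $Q\in\Q$ and a unit vector $x\in\ran(Q)$, also $Z_\sigma x$ is a unit vector in $\ran(Q)$. Hence
\[
\|R_Qx\|\ge\re\langle Rx,Z_\sigma x\rangle=\langle\re(Z_\sigma R)x,x\rangle
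\]
for every $\sigma$, which gives $\gamma\ge\beta$. The reverse inequality is clear if $\gamma=0$. If $\gamma>0$, then $\beta\ge0$ provides a set $\sigma$ with $\min\spec\re(Z_\sigma R)>-\gamma$. By \eqref{ReZR} and \eqref{gap}, $\re(Z_\sigma R)\ge\gamma$. So $\beta=\gamma$.

(b) If $\gamma>0$, Proposition \ref{dominant} gives $\beta\ge\gamma>0$, a contradiction.

(c) In the same way Proposition \ref{dominant} gives $\gamma\le1/3$, that is, $\rho\ge2\sqrt2/3$. The inequality $\rho\ge-\beta$ is trivial if $\rho=1$. Otherwise $\gamma>0$. By Lemma \ref{imaginary}, we may then apply Lemma \ref{signs} with $\omega=\ii$ and $M=\rho+\re((E_+-E_-)R)$. We obtain $\varepsilon$ with
\[
\re\big((E_+-E_-+F_\varepsilon)R\big)\ge-\rho .
\]
Since $E_+-E_-+F_\varepsilon=Z_\sigma$ for some $\sigma$, it follows that $\beta\ge-\rho$.
\end{proof}

\section{Fusion frame systems and reconstruction}

From now on $V$ is a fusion frame, and we apply Section \ref{sec3} to the reflection $R$ in \eqref{UPR}.

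\subsection{The distance between the two reconstructions}

We begin by identifying $\beta$ and $\rho$ in terms of $V$.

\begin{lemma}\label{share}
Let $\sigma\subseteq I$ and $0<a\le1$. Then $\re(Z_\sigma R)\ge2a-1$ if and only if $V^\sigma$ is a fusion Riesz basis for $\Hh$ with $S_{V^\sigma}\ge aS_V$. In particular, $\beta=2\alpha(V)-1$.
\end{lemma}

\begin{proof}
By \eqref{ReZR}, the first condition means that $P_\sigma\ge a$ and $P_{\sigma^c}\le1-a$. Consider $X=E_\sigma U=C_{V^\sigma}S_V^{-1/2}$ as an operator from $\Hh$ to $\ran(E_\sigma)$. Then $XX^*=P_\sigma$, and $1-X^*X=U^*E_{\sigma^c}U$ is positive with the same norm as $P_{\sigma^c}$. So the condition says that $XX^*\ge a$ and $X^*X\ge a$. Equivalently, $X$ is bijective and $X^*X\ge a$, which is the second condition.
\end{proof}

\begin{proposition}\label{worst}
Every fusion frame system satisfies
\begin{equation}\label{norm}
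1+\Delta(\psi^{\mathrm d})^2=\|\Sigma^{1/2}P\Sigma^{-1/2}\|^2=\min\{k:P\Sigma P\le k\Sigma\}.
\end{equation}
Moreover, $\Delta_{A,B}(V)=\kappa\rho$ for all $0<A<B$.
\end{proposition}

\begin{proof}
By Lemma \ref{pyth}, \eqref{global} and \eqref{distr}, the number $1+\Delta(\psi^{\mathrm d})^2$ is the least $k$ with
\begin{equation}\label{leastk}
U^*\Sigma^{-1}U\le k\,(U^*\Sigma U)^{-1}.
\end{equation}
This least $k$ equals $\|(U^*\Sigma U)^{1/2}U^*\Sigma^{-1/2}\|^2=\|\Sigma^{1/2}UU^*\Sigma^{-1/2}\|^2$, which proves \eqref{norm}.

For $Q\in\Q$ put $\Sigma(Q)=A+(B-A)Q$. This operator arises from local frames with bounds $A$ and $B$: in each $V_i$, take orthonormal bases of $\mathcal N(Q_i)$ and $\ran(Q_i)$ and multiply them by $\sqrt A$ and $\sqrt B$. Note that
\begin{equation}\label{swap}
AB\,\Sigma(Q)^{-1}=A+B-\Sigma(Q)=\Sigma(1-Q).
\end{equation}
Let $T=U^*QU$ and $X=U^*\Sigma(Q)U=A+(B-A)T$. Then
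\[
X(A+B-X)=AB+(B-A)^2\,T(1-T).
\]
The polar decompositions of $QU$ and $(1-Q)U$ give
\[
\|T(1-T)\|=\|(1-Q)UU^*Q\|^2=\tfrac14\|(1-Q)RQ\|^2.
\]
Hence, by \eqref{swap}, the least $k$ in \eqref{leastk} for $\Sigma=\Sigma(Q)$ is
\begin{equation}\label{twovalued}
\frac{\|X(A+B-X)\|}{AB}=1+\kappa^2\|(1-Q)RQ\|^2 .
\end{equation}
Taking the supremum over $Q$ gives $\Delta_{A,B}(V)\ge\kappa\rho$.

By \eqref{norm} and \eqref{twovalued}, we also have $P\Sigma(Q)P\le(1+\kappa^2\rho^2)\Sigma(Q)$ for all $Q\in\Q$. For arbitrary local frames with bounds $A$ and $B$, the spectral projections $Q(t)=\mathbf 1_{(t,\infty)}(\Sigma)$ belong to $\Q$, and
\[
\Sigma=\frac1{B-A}\int_A^B\Sigma(Q(t))\,dt
\]
in the weak sense. Integration yields $P\Sigma P\le(1+\kappa^2\rho^2)\Sigma$. By \eqref{norm}, $\Delta(\psi^{\mathrm d})\le\kappa\rho$.
\end{proof}

Combining these facts with Section \ref{sec3} gives our main result.

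\begin{theorem}\label{main}
Let $V$ be a fusion frame with Riesz share $\alpha$, and let $0<A<B$. Then
\[
\Delta_{A,B}(V)=\frac{B-A}{2\sqrt{AB}}\,\rho,\qquad\text{where}\quad\rho=2\sup_{Q\in\Q}\|(1-Q)PQ\|\le1,
\]
and the following hold.
\begin{itemize}
\item[(a)] If $\alpha\ge1/2$, then $\rho=2\sqrt{\alpha(1-\alpha)}$.
\item[(b)] If $\alpha\le1/2$ and $\dim V_i=1$ for at most two indices $i$, then $\rho=1$.
\item[(c)] If $\alpha\le1/2$, then $\rho\ge\max\{2\sqrt2/3,\,1-2\alpha\}$. In particular, $\rho=1$ whenever $V$ contains no fusion Riesz basis.
\end{itemize}
\end{theorem}

\begin{proof}
The formula is Proposition \ref{worst}. Statements (a), (b) and (c) follow from Theorem \ref{reflection}, since $\beta=2\alpha-1$ by Lemma \ref{share}.
\end{proof}

The first part of the next corollary consists of \cite[Theorem 4.9]{KB} and its converse.

\begin{corollary}
Let $V$ be a fusion frame and $0<A<B$.
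\begin{itemize}
\item[(1)] Centralized and distributed reconstruction agree for all local frames with bounds $A$ and $B$ if and only if $V$ is a fusion Riesz basis.
\item[(2)] Suppose that $S_V$ is scalar, that all weights are equal and that $|\Lambda|\le2$. Then either $V$ is a fusion Riesz basis or $\Delta_{A,B}(V)=\kappa$.
\end{itemize}
\end{corollary}

\begin{proof}
(1) A fusion Riesz basis has $\alpha=1$, so $\rho=0$. Conversely, if $\rho=0$, then $\gamma=1$. By Proposition \ref{dominant} and Lemma \ref{share}, $V^{I_+}$ is a fusion Riesz basis with $S_{V^{I_+}}\ge S_V$. This forces $I_+=I$.

(2) If $\rho<1$, the same two results show that $V^{I_+}$ is a fusion Riesz basis, so $I_+\ne\emptyset$. The diagonal blocks $v_i^2\pi_{V_i}S_V^{-1}|_{V_i}$ of $P$ all equal the same scalar. Hence $I_+=I$.
\end{proof}

\begin{example}
(a) Suppose that $V^\sigma$ is a fusion Riesz basis and that
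\[
t=\|S_{V^\sigma}^{-1/2}(S_V-S_{V^\sigma})S_{V^\sigma}^{-1/2}\|<1 .
\]
The largest $a$ with $S_{V^\sigma}\ge aS_V$ is $1/(1+t)>1/2$. No other subfamily is admissible with $a>1/2$, since by Lemma \ref{share} such a subfamily is determined by the signs of the diagonal blocks of $R$. Thus $\alpha=1/(1+t)$ and
\[
\Delta_{A,B}(V)=\frac{B-A}{\sqrt{AB}}\cdot\frac{\sqrt t}{1+t}.
\]

(b) Two distinct planes in $\mathbb C^3$ contain no fusion Riesz basis. So $\Delta_{A,B}(V)=\kappa$ for every choice of weights.

(c) Let $\Hh=V_1=\dots=V_m=\mathbb C$, and let the numbers $p_i=v_i^2$ sum to $1$. Then
\[
\alpha=\max_ip_i,\qquad\rho=\max_\sigma2\sqrt{p_\sigma(1-p_\sigma)},\quad\text{where }p_\sigma=\sum_{i\in\sigma}p_i .
\]
For $p=(\frac13,\frac13,\frac13)$ we get $\alpha=1/3$ and $\rho=2\sqrt2/3$. Hence the number two in Theorem \ref{main}(b) and the constant $2\sqrt2/3$ in Theorem \ref{main}(c) are optimal. For $p=(\frac13,\frac13,\frac16,\frac16)$ we get the same $\alpha$ but $\rho=1$, so in general $\rho$ is not a function of $\alpha$.

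For odd $m$ and equal weights, $\alpha=1/m$ and $\rho=\sqrt{1-\alpha^2}$. Thus $\rho<1$ occurs for arbitrarily small $\alpha>0$. We do not claim that the bound $1-2\alpha$ is optimal for $\alpha>0$.
\end{example}

\subsection{Optimality of distributed reconstruction}

One might hope to reduce the distance by using other local duals or another way of fusing. The next result shows that this is impossible as long as each group of dual vectors is computed without knowledge of the other local frames.

\begin{definition}
Fix $V$ and $0<A<B$. A \emph{local rule} assigns to each $i\in I$ and each frame $\varphi^{(i)}$ for $V_i$ with bounds $A$ and $B$ a family $\psi^{(i)}=(\psi_{ij})_{j\in J_i}$ in $\Hh$. We require that $\psi=(\psi_{ij})_{i,j}$ is a dual frame of $v\varphi$ for every choice of the local frames.
\end{definition}

A local rule may depend on $V$, $A$ and $B$ in any way. Distributed reconstruction is an example.

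\begin{theorem}
For every local rule, the supremum of $\Delta(\psi)$ over all local frames with bounds $A$ and $B$ is at least $\Delta_{A,B}(V)$.
\end{theorem}

\begin{proof}
Put $L=D_\psi\Phi:\K\to\Hh$. Its restriction to the $i$-th summand is $L_i=D_{\psi^{(i)}}C_{\varphi^{(i)}}$, which depends only on $\varphi^{(i)}$. Duality means that $LC_V=1$, that is, $\sum_iv_iL_i\pi_{V_i}f=f$ for all $f$. Changing one local frame and keeping the others shows that $L_i$ does not depend on $\varphi^{(i)}$ either. So $Y=S_V^{1/2}L$ is the same for all local frames. It satisfies $YU=1$, and hence $YY^*\ge YUU^*Y^*=1$.

Suppose that $1+\Delta(\psi)^2\le k$ for all local frames. Since $\Phi\Sigma^{-1}\Phi^*$ is a projection, Lemma \ref{pyth} gives $L\Sigma^{-1}L^*\le S_\psi\le kS_{v\varphi}^{-1}$. By \eqref{global},
\[
Y\Sigma^{-1}Y^*\le k\,(U^*\Sigma U)^{-1}.
\]
Let $Q\in\Q$ and $X=U^*\Sigma(Q)U$. Adding this inequality for $\Sigma(Q)$ and $\Sigma(1-Q)$ and using \eqref{swap}, we obtain
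\[
\frac{A+B}{AB}\le\frac{A+B}{AB}\,YY^*\le k\big(X^{-1}+(A+B-X)^{-1}\big).
\]
The right side equals $k(A+B)\big(X(A+B-X)\big)^{-1}$. Therefore $k$ is at least the number in \eqref{twovalued}. As $Q$ was arbitrary, $k\ge1+\kappa^2\rho^2=1+\Delta_{A,B}(V)^2$.
\end{proof}

\subsection{Further properties of fusion frame systems and frames}

Formula \eqref{norm} also decides when the two reconstructions agree for one given system. The equivalence of (i) and (iii) below is the frame version of Kruskal's criterion \cite{Kru}. The implication (iv)$\Rightarrow$(ii) is \cite[Proposition 4.4]{KB}, whose hypothesis thus turns out to be necessary.

\begin{proposition}\label{single}
For a fusion frame system the following are equivalent.
\begin{itemize}
\item[(i)] $\psi^{\mathrm d}=\psi^{\mathrm c}$.
\item[(ii)] $S_{v\varphi}^{-1}=C_V^\dagger\Sigma^{-1}D_V^\dagger$.
\item[(iii)] $P\Sigma=\Sigma P$.
\item[(iv)] $\pi_{V_i}S_V^{-1}S_{v\varphi}=S_{\varphi^{(i)}}\pi_{V_i}$ for all $i\in I$.
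\item[(v)] There is a bounded operator $T$ on $\Hh$ with $T|_{V_i}=S_{\varphi^{(i)}}$ for all $i\in I$.
\end{itemize}
In particular, (i) does not depend on the choice of fusion frame weights.
\end{proposition}

\begin{proof}
Lemma \ref{pyth} and \eqref{distr} give (i)$\Leftrightarrow$(ii). By \eqref{norm}, (i) holds if and only if the nonzero idempotent $\Sigma^{1/2}P\Sigma^{-1/2}$ has norm one. This happens exactly when it is self-adjoint, which is (iii).

If (iii) holds, then $C_VS_V^{-1}S_{v\varphi}=P\Sigma C_V=\Sigma C_V$, and the components of this identity give (iv). Taking adjoints in (iv) gives (v) with $T=S_{v\varphi}S_V^{-1}$. Finally, (v) implies $TD_V=D_V\Sigma$. So the self-adjoint operator $\Sigma$ leaves $\mathcal N(D_V)=\mathcal N(P)$ invariant, and (iii) follows.
\end{proof}

We end with a consequence of Lemma \ref{signs} for classical frames, which need not contain a Riesz basis \cite{CC}. For a frame $\phi=(\phi_i)_{i\in I}$ and $\sigma\subseteq I$, let $\phi^\sigma=(\phi_i)_{i\in\sigma}$ and
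\[
T(\sigma)=S_\phi^{-1/2}S_{\phi^\sigma}S_\phi^{-1/2}.
\]
Christensen \cite{Chr96} proved that $\phi$ contains a Riesz basis if all $\phi^\sigma$ are frames for their closed spans with common bounds. Under that assumption the spectra of the $T(\sigma)$ miss an interval $(0,c)$. In fact any missing interval suffices.

\begin{corollary}
If $\bigcup_{\sigma\subseteq I}\spec T(\sigma)$ is not dense in $[0,1]$, then $\phi$ contains a Riesz basis for $\Hh$.
\end{corollary}

\begin{proof}
Discard zero vectors, and take $V_i=\mathbb C\phi_i$ and $v_i=\|\phi_i\|$. Then $\Lambda=I$ and $T(\sigma)=U^*E_\sigma U$. This operator has the same nonzero spectrum as $P_\sigma$, and $T(\sigma^c)=1-T(\sigma)$. Hence the spectrum of
\[
\tfrac12\big(1+\re(Z_\sigma R)\big)=P_\sigma\oplus(1-P_{\sigma^c})
\]
lies in $\{0,1\}\cup\spec T(\sigma)$. By assumption, the spectra of the unitary operators $Z_\sigma R$ therefore all miss one open arc of the unit circle. Choose $|\omega|=1$ rotating the midpoint of this arc to $-1$. Then there is $r\in(0,1)$ with $\re(\omega Z_\sigma R)\ge-r$ for all $\sigma$. Lemma \ref{signs} with $M=r$ yields a set $\sigma$ with $\re(Z_\sigma R)\ge-r$. By Lemma \ref{share}, $\phi^\sigma$ is a Riesz basis.
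\end{proof}

\end{document}
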